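\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage[margin=1.0in]{geometry}

\title{Completeness and undecidability in algebraic solutions\\ of tropical optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\maketitle

\begin{abstract}
We consider the vector calculus in which direct solutions to tropical optimization problems are written, and ask whether its usual rules prove every statement that is true in all dimensions. For a class of statements that covers the known solutions of Chebyshev-like approximation and span minimization problems, we show that the rules are complete, and that every false statement has a counterexample of polynomial order. Validity in this class is coNP-complete, and reduces to linear programming for inequalities between products. We then show that each of three small extensions makes validity undecidable: one conjugated sum of vectors, one matrix used together with its Kleene star, or ordinary transposition. In the last case, this holds for inequalities between products with no addition at all.
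\end{abstract}

\section{Introduction}

Optimization has been a part of tropical (idempotent) mathematics from its beginning, and is treated at length in the monographs by Cuninghame-Green \cite{CG} and Butkovi\v{c} \cite{Bu}. The survey by Krivulin \cite{Kr} collects many problems that have direct solutions in a compact vector form. A typical result is the formula
\begin{equation}
\min_{\bm{x}}\ \bm{q}^{-}\bm{B}\bm{x}(\bm{A}\bm{x})^{-}\bm{p}
=
(\bm{A}(\bm{q}^{-}\bm{B})^{-})^{-}\bm{p},
\label{E-span}
\end{equation}
where the minus sign denotes multiplicative conjugate transposition. Such formulas hold in every dimension. They are derived from a few rules, such as $\bm{x}^{-}\bm{x}=\mathbb{1}$ and $\bm{x}\bm{x}^{-}\geq\bm{I}$, with no reference to individual entries.

It is natural to ask whether these rules are always enough, and whether a proposed solution can be checked by an algorithm for all dimensions at once. These questions do not seem to have been considered.

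We give an answer in two parts. First, we prove that the rules are complete for a class of statements that we call simple. This yields algorithms to verify direct solutions, and to find the minimum when the quantities on which it depends are given (Theorem~\ref{T-real} and its corollaries). Second, we show that no algorithm and no effective complete system of rules exists if one admits a single conjugated sum $(\bm{A}\bm{x}\oplus\bm{b})^{-}$, or a matrix together with its asterate (Theorem~\ref{T-sum}), or transposition of vectors (Theorem~\ref{T-transp}). In particular, inequalities between products, like the one behind \eqref{E-span}, are decidable in polynomial time, but become undecidable when $\bm{x}^{T}$ is allowed along with $\bm{x}^{-}$.

The rest of the paper proceeds as follows. Section~\ref{S-PDR} fixes the notation and defines simple statements. Section~\ref{S-BI} lists the rules, and Section~\ref{S-OKR} reviews related work. Completeness is proved in Section~\ref{S-CSS}. The undecidability results are obtained in Sections~\ref{S-SSA} and~\ref{S-ST}.

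\section{Preliminary Definitions and Results}
\label{S-PDR}

We use the notation of \cite{Kr}. The facts of matrix algebra quoted in this section can be found there and in \cite{CG,Bu}.

\subsection{Idempotent Semifield}

Let $\langle\mathbb{X},\mathbb{0},\mathbb{1},\oplus,\otimes\rangle$ be a commutative, linearly ordered, radicable idempotent semifield with more than two elements. Its nonzero elements form a nontrivial divisible ordered abelian group, and all such groups satisfy the same first-order sentences \cite{Ro}. For a fixed dimension, the assertions about matrices made below are first-order sentences.

Therefore, we give the proofs for $\mathbb{R}_{\max,+}$, where $\oplus=\max$, $\otimes=+$ and $\mathbb{1}=0$. The signs $+$, $-$, $\cdot$, $\sum$ and numerical coefficients then refer to ordinary arithmetic. Products of boldface symbols are always tropical.

\subsection{Matrix Algebra}

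All matrices are square of a common order $n$, and all data are assumed to have no entries equal to $\mathbb{0}$. Rectangular data reduce to this case by repeating rows and columns.

The conjugate transpose of a column vector $\bm{x}=(x_{i})$ is the row vector $\bm{x}^{-}=(x_{i}^{-1})$, and conversely. For a matrix, we put $\bm{A}^{-}=(a_{ji}^{-1})$. The vector with all entries $\mathbb{1}$ is denoted by $\bm{1}$, and the norms are $\|\bm{x}\|=\bm{1}^{-}\bm{x}$ and $\|\bm{A}\|=\bm{1}^{-}\bm{A}\bm{1}$. With the abbreviation $\bm{A}\backslash\bm{d}=(\bm{d}^{-}\bm{A})^{-}$, we have
\begin{equation}
\bm{x}^{-}\bm{x}=\mathbb{1},
\qquad
\bm{x}\bm{x}^{-}\geq\bm{I},
\qquad
\bm{A}\bm{x}\leq\bm{d}\iff\bm{x}\leq\bm{A}\backslash\bm{d}.
\label{E-basic}
\end{equation}

A matrix $\bm{A}$ without zero entries has exactly one eigenvalue, the spectral radius $\lambda(\bm{A})$, and its eigenvectors have no zero entries. For all $k\geq1$ and $\bm{x}$, the inequalities $\tr^{1/k}(\bm{A}^{k})\leq\lambda(\bm{A})\leq\bm{x}^{-}\bm{A}\bm{x}$ hold.

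Suppose that $\Tr(\bm{A})=\tr\bm{A}\oplus\cdots\oplus\tr\bm{A}^{n}\leq\mathbb{1}$. Then, the asterate $\bm{A}^{\ast}=\bm{I}\oplus\bm{A}\oplus\cdots\oplus\bm{A}^{n-1}$ satisfies $\bm{A}^{\ast}\bm{A}^{\ast}=\bm{A}^{\ast}$ and $\bm{A}^{k}\leq\bm{A}^{\ast}$ for all $k$. The inequality $\bm{A}\bm{x}\oplus\bm{b}\leq\bm{x}$ is solvable exactly when $\Tr(\bm{A})\leq\mathbb{1}$, and its least solution is $\bm{A}^{\ast}\bm{b}$.

\subsection{Expressions and Statements}

Consider letters that stand for scalars, vectors and matrices. A \emph{matrix symbol} has the form $\bm{A}$, $\bm{A}^{-}$ or $\bm{A}^{\ast}$, where $\bm{A}$ is a letter. \emph{Words} are defined by induction: the vector letters and $\bm{1}$ are words, and so are $\bm{M}\bm{u}$ and $\bm{M}\backslash\bm{u}$ for every word $\bm{u}$ and matrix symbol $\bm{M}$.

A \emph{bracket} is a product $\bm{u}^{-}\bm{v}$, where $\bm{u}$ and $\bm{v}$ are words. The \emph{atoms} are the scalar letters, the brackets, and $\lambda(\bm{W})$ and $\tr\bm{W}$ for nonempty products $\bm{W}$ of matrix symbols. An \emph{expression} is built from atoms by $\oplus$, $\otimes$ and rational powers. It is a \emph{monomial} if $\oplus$ is not used.

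A \emph{statement} is a Boolean combination of inequalities between expressions. It is \emph{valid} if it holds for all $n$ and all values of the letters, where a letter under the asterate is subject to $\Tr(\bm{A})\leq\mathbb{1}$. A statement or expression is \emph{simple} if the following conditions hold:
\begin{enumerate}
\item A letter that occurs under the asterate occurs in no other way.
\item Products under the trace consist of plain letters $\bm{A}$ such that $\bm{A}^{-}$ occurs nowhere.
\end{enumerate}

Much of the usual notation translates into this form. A vector inequality $\bm{v}\leq\bm{u}$ means $\bm{u}^{-}\bm{v}\leq\mathbb{1}$, and a constraint $\bm{B}\bm{x}\leq\bm{x}$ means $\bm{B}^{\ast}\bm{x}\leq\bm{x}$. Scalar factors can be moved out of brackets. Sums of vectors and matrices can be removed by distributivity, unless they stand under conjugation, the asterate or the spectral radius.

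\section{Basic Inequalities}
\label{S-BI}

In this section, we associate with a simple statement a finite system of monomial inequalities, which we call its rules.

Every product of letters is a power of a unique product that is not a proper power, called primitive. We choose one primitive product in each class of cyclic shifts. Since the trace is invariant under these shifts, we can write every trace in the statement as $\tr\bm{U}^{k}$ with a chosen $\bm{U}$. We add $\lambda(\bm{U})$ to the list of atoms.

For each atom $\lambda(\bm{W})$, we introduce a new letter $\bm{z}_{W}$ to denote an eigenvector of $\bm{W}$. Let $V$ consist of $\bm{1}$, the words in the statement, the words $\bm{W}\bm{z}_{W}$, and all their subwords.

For a symbol $\bm{M}$ of the form $\bm{A}$ or $\bm{A}^{-}$, let $P_{\bm{M}}$ be the set of all pairs $(\bm{v},\bm{M}\bm{v})$ and $(\bm{M}\backslash\bm{u},\bm{u})$ of words in $V$. For $\bm{M}=\bm{B}^{\ast}$, let $P_{\bm{M}}$ consist of the pairs $(\bm{z},\bm{z})$, where $\bm{z}\in V$ has the form $\bm{M}\bm{v}$ or $\bm{M}\backslash\bm{u}$. In both cases, every pair $(\bm{x},\bm{y})\in P_{\bm{M}}$ satisfies $\bm{M}\bm{x}\leq\bm{y}$.

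\begin{lemma}
\label{L-rules}
The following rules hold, where all words range over $V$, and all traces and spectral radii over the listed atoms:
\begin{gather}
\bm{u}^{-}\bm{u}=\mathbb{1},
\qquad
\bm{u}^{-}\bm{w}\leq(\bm{u}^{-}\bm{v})(\bm{v}^{-}\bm{w});
\label{R1}
\\
\bm{y}^{-}(\bm{M}\bm{v})\leq\bm{x}^{-}\bm{v},
\qquad
(\bm{M}\backslash\bm{u})^{-}\bm{x}\leq\bm{u}^{-}\bm{y},
\qquad
(\bm{x},\bm{y})\in P_{\bm{M}};
\label{R2}
\\
(\bm{y}^{-}\bm{u})(\bm{v}^{-}\bm{x})\leq\mathbb{1},
\qquad
(\bm{x},\bm{y})\in P_{\bm{A}},\quad(\bm{u},\bm{v})\in P_{\bm{A}^{-}};
\label{R3}
\\
(\bm{B}^{\ast}\bm{v})^{-}\bm{v}\leq\mathbb{1},
\qquad
\bm{u}^{-}(\bm{B}^{\ast}\backslash\bm{u})\leq\mathbb{1};
\label{R4}
\\
\bm{z}_{W}^{-}(\bm{W}\bm{z}_{W})=\lambda(\bm{W}),
\qquad
(\bm{W}\bm{z}_{W})^{-}\bm{z}_{W}=\lambda(\bm{W})^{-1};
\label{R5}
\\
\tr^{1/k}(\bm{U}^{k})\leq\tr^{1/l}(\bm{U}^{l})\leq\lambda(\bm{U}),
\qquad
k\text{ divides }l.
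\label{R6}
\end{gather}
\end{lemma}

\begin{proof}
Rule \eqref{R1} follows from \eqref{E-basic}. If $\bm{M}\bm{x}\leq\bm{y}$, then $\bm{y}^{-}\bm{M}\bm{v}\leq\bm{y}^{-}\bm{M}\bm{x}\bm{x}^{-}\bm{v}\leq\bm{x}^{-}\bm{v}$ and $\bm{u}^{-}\bm{M}\bm{x}\leq\bm{u}^{-}\bm{y}$, which is \eqref{R2}. The inequalities $\bm{A}\bm{x}\leq\bm{y}$ and $\bm{A}^{-}\bm{u}\leq\bm{v}$ give $u_{i}-v_{j}\leq a_{ij}\leq y_{i}-x_{j}$ for all $i,j$, and hence \eqref{R3}. Rule \eqref{R4} follows from $\bm{B}^{\ast}\geq\bm{I}$, and \eqref{R5} is the definition of an eigenvector. Finally, \eqref{R6} combines the inequality $(\tr\bm{A})^{r}\leq\tr\bm{A}^{r}$ with the bound for traces by the spectral radius.
\end{proof}

\section{Overview of Known Results}
\label{S-OKR}

\subsection{Optimization Problems}

The direct solutions in \cite{Kr} are obtained separately for each problem. Problems with two-sided constraints were reduced to mean payoff games by Gaubert, Katz and Sergeev \cite{GKS} and by Parsons, Sergeev and Wang \cite{PSW}. Two-sided inequalities were solved through matrix sparsification in \cite{Kr2}. These algorithms take numerical data of a given dimension as input. Our input is a formula, with both the data and the dimension left free.

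\subsection{Identities and Decision Problems}

Scalar identities were studied by Aceto, \'Esik and Ing\'olfsd\'ottir \cite{AEI}, and by Metcalfe and Santschi \cite{MS}, who proved that the equational theory of idempotent semifields is coNP-complete and has no finite basis. Our completeness result takes scalar reasoning as given. The finite basis problem for max-plus matrix semirings is examined by Jiao and Yue \cite{JY}. For Boolean matrices, that is, for binary relations, the calculus of products and residuals is complete \cite{AM}, whereas the full calculus with complementation is undecidable \cite{TG}.

The closest negative result is due to Krob \cite{Krob}, who reduced Hilbert's tenth problem to the equivalence of tropical automata. There, several numerical matrices are given and all their products are tested. In Section~\ref{S-SSA}, we borrow the idea of representing unknown integers by lengths of paths, but the inequality has one arbitrary matrix and finitely many products. Undecidability results of a similar kind are known for many-valued modal logics \cite{Vi} and for inequalities between graph homomorphism densities \cite{HN}.

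\subsection{Related Techniques}

The construction in Section~\ref{S-CSS} starts from the Fr\'echet embedding of a metric space, in the asymmetric form due to Lawvere \cite{La}. Replacing vectors of unknown dimension by a table of their products parallels the use of Gram matrices in the analysis of first-order methods \cite{THG}. In Section~\ref{S-ST}, the encoding of words by affine contractions follows Dube \cite{Du}, and the comparison of two words by a squared difference is familiar from probabilistic automata (see, e.g., \cite{BC}).

\section{Completeness for Simple Statements}
\label{S-CSS}

\subsection{Realization of Tables}

Given a simple statement, a \emph{table} assigns a nonzero scalar to every bracket of two words in $V$ and to each of the other listed atoms. We consider the problem of finding matrices and vectors that produce a given table, with each $\bm{z}_{W}$ an eigenvector of $\bm{W}$. Let $N$ be the number of words in $V$, and $L$ be the total length of the products under the trace, or $L=1$ if there are none.

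\begin{theorem}
\label{T-real}
A table is produced by some matrices and vectors if and only if it satisfies rules \eqref{R1}--\eqref{R6}. In this case, one can take $n\leq2N(L+1)+L$. If there are no traces and no symbols $\bm{A}^{-}$, one can take $n=2N$.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{L-rules}. To prove sufficiency, denote the number assigned to $\bm{u}^{-}\bm{v}$ by $d(\bm{u},\bm{v})$. Until the last step, we treat $\bm{1}$ as an ordinary letter.

First, we construct vectors. Let $I$ be the family of $2N$ functions on $V$ given by
$$
\varphi_{\bm{w}}(\bm{v})=d(\bm{w},\bm{v}),
\qquad
\psi_{\bm{w}}(\bm{v})=-d(\bm{v},\bm{w}),
\qquad
\bm{w}\in V.
$$
By \eqref{R1}, every $\varphi\in I$ satisfies
\begin{equation}
\varphi(\bm{v})-\varphi(\bm{u})\leq d(\bm{u},\bm{v}),
\label{I-phi}
\end{equation}
with equality for $\varphi=\varphi_{\bm{u}}$. Hence, the vectors $\widehat{\bm{v}}=(\varphi(\bm{v}))_{\varphi\in I}$ satisfy $\widehat{\bm{u}}^{-}\widehat{\bm{v}}=d(\bm{u},\bm{v})$.

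Next, for each matrix symbol $\bm{M}$ that occurs, we define a matrix $\widehat{\bm{M}}$ with the entries
$$
\widehat{\bm{M}}(\varphi,\psi)
=
\min\{\varphi(\bm{y})-\psi(\bm{x}):(\bm{x},\bm{y})\in P_{\bm{M}}\},
\qquad
\varphi,\psi\in I.
$$
We claim that, for all words $\bm{M}\bm{v}$ and $\bm{M}\backslash\bm{u}$ in $V$,
\begin{equation}
\widehat{\bm{M}}\widehat{\bm{v}}=\widehat{\bm{M}\bm{v}},
\qquad
\widehat{\bm{M}}\backslash\widehat{\bm{u}}=\widehat{\bm{M}\backslash\bm{u}}.
\label{E-hat}
\end{equation}

By construction, $\widehat{\bm{M}}\widehat{\bm{x}}\leq\widehat{\bm{y}}$ for all $(\bm{x},\bm{y})\in P_{\bm{M}}$. This gives $\leq$ in the first equality and $\geq$ in the second. When $\bm{M}$ is an asterate, we also use here the inequalities $\widehat{\bm{v}}\leq\widehat{\bm{M}\bm{v}}$ and $\widehat{\bm{M}\backslash\bm{u}}\leq\widehat{\bm{u}}$, which follow from \eqref{R4}.

To obtain the opposite inequalities, we apply \eqref{R2} and \eqref{I-phi} to any $(\bm{x},\bm{y})\in P_{\bm{M}}$, and get
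\begin{gather*}
\varphi(\bm{y})+d(\bm{x},\bm{v})
\geq
\varphi(\bm{y})+d(\bm{y},\bm{M}\bm{v})
\geq
\varphi(\bm{M}\bm{v}),
\\
d(\bm{u},\bm{y})-\psi(\bm{x})
\geq
d(\bm{M}\backslash\bm{u},\bm{x})-\psi(\bm{x})
\geq
-\psi(\bm{M}\backslash\bm{u}).
\end{gather*}
Taking the minimum over the pairs yields
\begin{equation}
\widehat{\bm{M}}(\varphi,\psi_{\bm{v}})\geq\varphi(\bm{M}\bm{v}),
\qquad
\widehat{\bm{M}}(\varphi_{\bm{u}},\psi)\geq-\psi(\bm{M}\backslash\bm{u}).
\label{I-wit}
\end{equation}
Since $\psi_{\bm{v}}(\bm{v})=\varphi_{\bm{u}}(\bm{u})=0$, this proves \eqref{E-hat}.

For $\bm{M}=\bm{B}^{\ast}$, the entries of $\widehat{\bm{M}}$ are $\min_{\bm{z}}(\varphi(\bm{z})-\psi(\bm{z}))$. This matrix has $0$ on the diagonal and equals its square. Therefore, it equals its asterate and can serve as the value of $\bm{B}$. By \eqref{R5}, the vector $\widehat{\bm{z}}_{W}$ is an eigenvector with the prescribed eigenvalue. If there are no traces and no symbols $\bm{A}^{-}$, we pass to the last step.

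Otherwise, we enlarge the index set. Let $\pi:J\to I$ be a surjection. We say that a matrix $\bm{C}=(c_{ij})$ indexed by $J$ \emph{covers} $\widehat{\bm{M}}$ if $c_{ij}\leq\widehat{\bm{M}}(\pi i,\pi j)$ for all $i,j$, and in every row and every column, equality holds at least once over each fibre of $\pi$. It is then immediate that
$$
\bm{C}(\bm{v}\circ\pi)=(\widehat{\bm{M}}\bm{v})\circ\pi,
\qquad
\bm{C}\backslash(\bm{v}\circ\pi)=(\widehat{\bm{M}}\backslash\bm{v})\circ\pi
$$
for every vector $\bm{v}$ indexed by $I$. Thus, any covering matrices, together with the vectors $\widehat{\bm{v}}\circ\pi$, give the prescribed brackets and spectral radii.

To define $J$, consider an atom $\tr\bm{U}^{k}$ with $\bm{U}=\bm{A}_{1}\cdots\bm{A}_{m}$, and put $\bm{v}_{t}=\bm{A}_{t+1}\cdots\bm{A}_{m}\bm{z}_{U}$. Take the closed walk $\psi_{\bm{v}_{m}},\psi_{\bm{v}_{1}},\ldots,\psi_{\bm{v}_{m}}$ in $I$, with step $t$ weighted by $\widehat{\bm{A}}_{t}$. By \eqref{I-wit} and \eqref{R5}, its first step has weight at least $-d(\bm{U}\bm{z}_{U},\bm{z}_{U})$, which is the prescribed $\lambda(\bm{U})$, and its other steps have weight at least $0$. We create a directed cycle of $km$ new indices, label its arcs by the letters of $\bm{U}^{k}$, and let $\pi$ wind it $k$ times around this walk.

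The set $J$ consists of these cycles, one for each trace, and of $L+1$ copies of $I$, called layers $0,\ldots,L$. We choose the covering matrices in three ways.

Suppose that both $\bm{A}$ and $\bm{A}^{-}$ occur. For $(\bm{x},\bm{y})\in P_{\bm{A}}$ and $(\bm{u},\bm{v})\in P_{\bm{A}^{-}}$, inequalities \eqref{I-phi} and \eqref{R3} give
$$
\varphi(\bm{y})-\psi(\bm{x})+\psi(\bm{v})-\varphi(\bm{u})
\geq
-d(\bm{y},\bm{u})-d(\bm{v},\bm{x})
\geq0,
$$
and so $\widehat{\bm{A}}(\varphi,\psi)+\widehat{\bm{A}^{-}}(\psi,\varphi)\geq0$. We set $a_{ij}=-\widehat{\bm{A}^{-}}(\pi j,\pi i)$ if exactly one of $i,j$ lies in layer $0$, and $a_{ij}=\widehat{\bm{A}}(\pi i,\pi j)$ otherwise. This matrix covers $\widehat{\bm{A}}$, and its conjugate transpose covers $\widehat{\bm{A}^{-}}$.

Suppose that $\bm{A}$ occurs under a trace. We set $a_{ij}=\widehat{\bm{A}}(\pi i,\pi j)$ on the following arcs $(i,j)$: from each layer to the next one, from layer $L$ to layer $0$, from layer $L$ to the new indices, from the new indices to layer $0$, and the cycle arcs labelled $\bm{A}$. All other entries are $-H$, where $H$ is large. This matrix covers $\widehat{\bm{A}}$ even without the cycle arcs. By \eqref{R6}, we can therefore lower one arc of each cycle to make the weight of the cycle equal to the prescribed $\tr\bm{U}^{k}$.

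A closed walk that avoids the entries $-H$ and meets a layer has to visit all $L+1$ layers. Hence, such a walk of length at most $L$ runs $r$ times around one of the cycles. If it is labelled $\bm{U}^{l}$, then this cycle belongs to an atom $\tr\bm{U}^{k}$ with the same $\bm{U}$ and $kr=l$. By \eqref{R6}, its weight is at most the prescribed $\tr\bm{U}^{l}$, with equality for $k=l$. Thus, all traces are correct for large $H$.

For every remaining symbol, we use the entries $\widehat{\bm{M}}(\pi i,\pi j)$. A matrix equal to its asterate keeps this property.

In the last step, we take the diagonal matrix $\bm{\Delta}$ that maps the value of the letter $\bm{1}$ to the actual vector $\bm{1}$, and replace all vectors $\bm{v}$ by $\bm{\Delta}\bm{v}$ and matrices $\bm{A}$ by $\bm{\Delta}\bm{A}\bm{\Delta}^{-1}$. This changes no atom.
\end{proof}

\begin{corollary}
\label{C-dec}
For simple statements, the following holds:
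\begin{enumerate}
\item A statement is valid if and only if it follows from its rules when the atoms are regarded as independent scalars. Otherwise, it fails for some $n\leq2N(L+1)+L$.
\item The problem of deciding validity is coNP-complete.
\item A system of monomial inequalities implies a monomial inequality if and only if the latter is a product of nonnegative rational powers of the former and of the rules. This can be decided in polynomial time.
\end{enumerate}
\end{corollary}

\begin{proof}
The first part restates Theorem~\ref{T-real}. In $\mathbb{R}_{\max,+}$, the rules are polynomially many homogeneous linear inequalities in the atoms, where an equality counts as two inequalities. To refute a statement, we guess the larger argument of each $\oplus$ and the truth value of each inequality, and then solve a linear system. Hardness holds because inequalities $\alpha\leq\mathbb{1}$ with distinct scalar letters act as propositional variables. The third part follows from the Farkas lemma and linear programming.
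\end{proof}

As an example, the lower bound in \eqref{E-span} is the product of three rules, where $\bm{w}=\bm{B}\backslash\bm{q}$:
$$
(\bm{A}\bm{w})^{-}\bm{p}\leq(\bm{A}\bm{w})^{-}(\bm{A}\bm{x})\,(\bm{A}\bm{x})^{-}\bm{p},
\qquad
(\bm{A}\bm{w})^{-}(\bm{A}\bm{x})\leq\bm{w}^{-}\bm{x},
\qquad
\bm{w}^{-}\bm{x}\leq\bm{q}^{-}(\bm{B}\bm{x}).
$$

\subsection{Application to Optimization Problems}

Given expressions $f$ and $c$, consider the problem
\begin{equation}
\text{minimize}\quad f(\bm{x}),
\qquad
\text{subject to}\quad c(\bm{x})\leq\mathbb{1}.
\label{P-gen}
\end{equation}
The letters other than $\bm{x}$ are the data. In the next result, all expressions and atoms involved are assumed to be jointly simple.

\begin{corollary}
\label{C-opt}
There are algorithms for the following tasks:
\begin{enumerate}
\item Given expressions $\mu,\alpha$ and a word $\bm{w}$ in the data, decide whether, in every feasible instance of \eqref{P-gen}, the minimum equals $\mu$ and is attained at $\alpha\bm{w}$.
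\item Given atoms $a_{1},\ldots,a_{m}$ in the data such that, over all feasible instances of all orders, the minimum exists and is a function of these atoms, compute this function. It is piecewise monomial.
\end{enumerate}
\end{corollary}

\begin{proof}
The first task asks whether $c(\bm{x})\leq\mathbb{1}$ implies $c(\alpha\bm{w})\leq\mathbb{1}$ and $f(\alpha\bm{w})\leq\mu\leq f(\bm{x})$. This is a simple statement.

For the second task, consider the set of all tuples $(a_{1},\ldots,a_{m},\theta)$ that arise from some data and some feasible $\bm{x}$ with $f(\bm{x})\leq\theta$. By Theorem~\ref{T-real}, it is a projection of the finite union of rational polyhedral cones defined by the rules and by $c\leq\mathbb{1}$, $f\leq\theta$. We compute it by Fourier--Motzkin elimination. By the assumption, the minimum is the least $\theta$ in this set over the given values of the atoms.
\end{proof}

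Conditions on the data and descriptions of all solutions by inequalities are handled in the same way. In particular, for data without zero entries, Corollary~\ref{C-dec} applies to Theorems~3--5, 7 and~9 of \cite{Kr}, and to the upper bound in its Theorem~10. With $\bm{B}=\mu^{-1}\bm{A}$, it also covers the solution of the parametrized inequality in the proof of Theorem~18 there, up to the point where $\bm{B}^{\ast}$ is expanded in powers of $\bm{A}$. The next section shows that such expansions cannot be included in general.

\section{Statements with a Sum or an Asterate}
\label{S-SSA}

We use the theorem of Matiyasevich \cite{Ma}: no algorithm decides whether a polynomial $D(k_{1},\ldots,k_{r})$ with integer coefficients has a zero in nonnegative integers.

Given $D$, we write, in ordinary arithmetic,
$$
D^{2}-1=\sum_{s=1}^{m}c_{s}\cdot k_{j(s,1)}\cdots k_{j(s,e_{s})},
$$
where $c_{s}$ and $e_{s}\geq0$ are integers. We take one matrix letter $\bm{A}$ and vector letters $\bm{x}$, $\bm{b}$, $\bm{q}_{1},\ldots,\bm{q}_{r}$, $\bm{y}_{0}$ and $\bm{y}_{st}$, where $1\leq t\leq e_{s}$. Define the monomials
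\begin{gather*}
\beta(\bm{y})=-\bm{y}^{-}\bm{A}\bm{y},
\qquad
\gamma_{j}(\bm{y})=\bm{q}_{j}^{-}\bm{y}+\bm{y}^{-}\bm{b}-\bm{q}_{j}^{-}\bm{x},
\\
\delta_{s0}=c_{s}\cdot\beta(\bm{y}_{0}),
\qquad
\delta_{st}=\gamma_{j(s,t)}(\bm{y}_{st}),
\end{gather*}
and put
$$
F(\bm{x})
=
\min\Bigl\{\beta(\bm{y}_{0}),\ \min_{s,t}\bigl(\beta(\bm{y}_{st})-\delta_{s,t-1}\bigr),\ -\sum_{s}\delta_{se_{s}}\Bigr\}.
$$
Since the minimum of $\alpha$ and $\beta$ is $(\alpha^{-1}\oplus\beta^{-1})^{-1}$, this is a simple expression. It is isotone in $\bm{x}$.

\begin{lemma}
\label{L-dioph}
The following conditions are equivalent:
\begin{enumerate}
\item The polynomial $D$ has a zero in nonnegative integers.
\item For some values of the letters, $F(\bm{x})>\mathbb{1}$ and $(\bm{A}\bm{x}\oplus\bm{b})^{-}\bm{x}<\mathbb{1}$.
\item For some values of the letters, $\Tr(\bm{A})\leq\mathbb{1}$ and $F(\bm{A}^{\ast}\bm{b})>\mathbb{1}$.
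\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $D(k_{1},\ldots,k_{r})=0$. Take $n\geq2$ greater than all $k_{j}$, number the coordinates from $0$ to $n-1$, and fix $\varepsilon>0$. Let $a_{i,i-1}=0$ and $b_{0}=0$, with all other entries of $\bm{A}$ and $\bm{b}$ equal to $-H$. Let $\bm{q}_{j}$ have $0$ in position $k_{j}$ and $H$ elsewhere. With $x_{i}=-(i+1)\cdot\varepsilon$, we have $(\bm{A}\bm{x}\oplus\bm{b})^{-}\bm{x}\leq-\varepsilon$.

For a real $\tau$, let $\bm{y}(\tau)$ have the entries $i\cdot\tau$. If $H$ is large enough, then
$$
\beta(\bm{y}(\tau))=\tau,
\qquad
\gamma_{j}(\bm{y}(\tau))=k_{j}\cdot\tau+(k_{j}+1)\cdot\varepsilon.
$$
We set $\bm{y}_{0}=\bm{y}(1)$ and, successively, $\bm{y}_{st}=\bm{y}(\delta_{s,t-1}+\varepsilon)$. The finitely many values of $\tau$ given by these formulas do not depend on $H$, so $H$ can be chosen last. As $\varepsilon\to0$, the sum $\sum_{s}\delta_{se_{s}}$ tends to $D^{2}-1=-1$. Hence $F(\bm{x})>0$ for small $\varepsilon$, which gives the second condition.

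Assume the second condition. We have $\lambda(\bm{A})\leq-\beta(\bm{y}_{0})<0$, so that $\Tr(\bm{A})\leq0$ and all entries of $\bm{A}^{l}\bm{x}$ tend to $-\infty$. Iteration of $\bm{x}\leq\bm{A}\bm{x}\oplus\bm{b}$ gives $\bm{x}\leq\bm{A}^{l}\bm{x}\oplus\bm{A}^{\ast}\bm{b}$ for all $l$, and thus $\bm{x}\leq\bm{A}^{\ast}\bm{b}$. As $F$ is isotone, the third condition follows.

Finally, assume the third condition and put $\bm{x}=\bm{A}^{\ast}\bm{b}$. For each $j$, there is an integer $k_{j}\geq0$ such that $\bm{q}_{j}^{-}\bm{x}=\bm{q}_{j}^{-}\bm{A}^{k_{j}}\bm{b}$. After inserting $\bm{y}\bm{y}^{-}\geq\bm{I}$ between all factors on the right, we obtain
$$
\gamma_{j}(\bm{y})\geq k_{j}\cdot\beta(\bm{y})
\quad\text{for every }\bm{y}.
$$
Since $F(\bm{x})>0$, it follows that $\delta_{st}\geq k_{j(s,t)}\cdot\delta_{s,t-1}$, and therefore
$$
0>\sum_{s}\delta_{se_{s}}\geq(D^{2}(k_{1},\ldots,k_{r})-1)\cdot\beta(\bm{y}_{0}).
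$$
With $\beta(\bm{y}_{0})>0$, the integer $D(k_{1},\ldots,k_{r})$ must be zero.
\end{proof}

\begin{theorem}
\label{T-sum}
Given a simple expression $F$ with one matrix letter $\bm{A}$, each of the following questions is undecidable:
\begin{enumerate}
\item Is the inequality $F(\bm{x})^{-1}\oplus(\bm{A}\bm{x}\oplus\bm{b})^{-}\bm{x}\geq\mathbb{1}$ valid?
\item Is the inequality $F(\bm{A}^{\ast}\bm{b})\leq\mathbb{1}$ valid?
\item Is the minimum equal to $\mathbb{1}$ in every feasible instance of the problem
$$
\text{minimize}\quad F(\bm{x})\oplus\mathbb{1},
\qquad
\text{subject to}\quad\bm{A}\bm{x}\oplus\bm{b}\leq\bm{x}\,?
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Take the expression $F$ constructed from $D$. Since $F$ is isotone, the minimum in the third question is attained at $\bm{A}^{\ast}\bm{b}$. By Lemma~\ref{L-dioph}, each answer is positive exactly when $D$ has no zero in nonnegative integers.
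\end{proof}

The third question concerns a problem of the form \eqref{P-gen}. Thus, a formula for the minimum can be verified when a minimizer is supplied as in Corollary~\ref{C-opt}, but in general not without one.

\begin{corollary}
\label{C-norules}
The valid inequalities of the first kind in Theorem~\ref{T-sum} cannot all be derived in any sound, recursively enumerable system of rules. The order of the smallest counterexample to an invalid one has no computable bound. The same holds for the second kind.
\end{corollary}

\begin{proof}
Truth for a fixed $n$ is decidable, so the invalid inequalities can be enumerated. Either a complete system of rules or a computable bound would then decide validity.
\end{proof}

The second question shows that the first condition in the definition of simple statements cannot be dropped. We do not know whether decidability survives without the second condition, which concerns traces.

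\section{Statements with Transposition}
\label{S-ST}

We now exclude sums, asterates, traces, spectral radii and the symbols $\bm{A}^{-}$, but admit transposition of vectors. This means that, with every word $\bm{u}$, we also have the word $\bar{\bm{u}}=(\bm{u}^{T})^{-}$, whose entries in $\mathbb{R}_{\max,+}$ are $-u_{i}$.

The reason for the change in complexity is that ordinary averages of vectors can now be represented, through an analogue of the Cauchy--Schwarz inequality.

\begin{lemma}
\label{L-mid}
For all vectors $\bm{u},\bm{v},\bm{s}$ and every matrix $\bm{R}$, the vector
$$
\bm{w}=\bigl((\bm{u}^{-}\bm{R}\bm{s})(\bm{v}^{-}\bm{R}\bar{\bm{s}})\bigr)^{-1/2}\bm{R}\bm{1}
$$
satisfies $w_{i}\leq(u_{i}+v_{i})/2$ for all $i$. Given $\bm{u}$ and $\bm{v}$, there are $\bm{s}$ and $\bm{R}$ that give equality for all $i$.
\end{lemma}

\begin{proof}
We add the inequalities $r_{ij}+s_{j}\leq u_{i}+\bm{u}^{-}\bm{R}\bm{s}$ and $r_{ij}-s_{j}\leq v_{i}+\bm{v}^{-}\bm{R}\bar{\bm{s}}$, and take the maximum over $j$. For equality, let $s_{i}=(u_{i}-v_{i})/2$ and $r_{ii}=(u_{i}+v_{i})/2$, with sufficiently small off-diagonal entries. Then $\bm{R}\bm{s}=\bm{u}$, $\bm{R}\bar{\bm{s}}=\bm{v}$ and $w_{i}=r_{ii}$.
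\end{proof}

By a \emph{combination}, we mean an ordinary linear combination of vector letters with dyadic rational coefficients whose absolute values sum to at most $1$.

\begin{lemma}
\label{L-comb}
Let $\Theta$ be a product of a monomial and positive rational powers of factors $\bm{v}^{-}\bm{u}$ or $\bm{v}^{-}\bm{A}\bm{u}$, where $\bm{u},\bm{v}$ are combinations and $\bm{A}$ is a letter. Then, one can compute a monomial $\Theta'$ such that $\Theta'\geq\mathbb{1}$ is valid if and only if $\Theta\geq\mathbb{1}$ is valid.
\end{lemma}

\begin{proof}
A combination $\bm{v}$ is the average of $2^{k}$ vectors, each of which is a letter, the negative of a letter, or the real zero vector $\bm{1}$. We apply Lemma~\ref{L-mid} along a binary tree, with new letters $\bm{R},\bm{s}$ at each node. This gives a word with a monomial factor that is always at most $\bm{v}$, and equals $\bm{v}$ for some values of the new letters. By applying this to $\bar{\bm{u}}$ and negating, we obtain a similar upper bound for $\bm{u}$.

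Substitute these bounds into $\Theta$, with separate new letters for each occurrence. The resulting monomial satisfies $\Theta'\geq\Theta$, and equality can be attained for any values of the original letters.
\end{proof}

We use the undecidability of the infinite Post correspondence problem, proved by Ruohonen \cite{Ru} (see also \cite{Fi}). Given a finite alphabet $\Sigma$ and nonempty binary strings $g(a),h(a)$ for $a\in\Sigma$, no algorithm decides whether there is an infinite sequence $w=a_{1}a_{2}\cdots$ for which $g(w)=g(a_{1})g(a_{2})\cdots$ equals $h(w)=h(a_{1})h(a_{2})\cdots$.

\begin{theorem}
\label{T-transp}
If transposition of vectors is allowed, then it is undecidable whether an inequality between two products of brackets is valid. The conclusions of Corollary~\ref{C-norules} hold for these inequalities as well.
\end{theorem}

\begin{proof}
It suffices to construct a monomial inequality, since negative powers can be moved to the other side and denominators of exponents can be cleared. In this proof, lightface scalars, vectors and matrices are multiplied in the ordinary way, and $|\cdot|$ is the maximum norm.

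First, we encode an instance of the correspondence problem. For an infinite sequence $w$, let $\xi$ and $\eta$ be the numbers in $[0,1)$ whose digits in base $16$ are $g(w)$ and $h(w)$, and define the column vector
$$
Z(w)=(\xi,\eta,\xi^{2},\xi\eta,\eta^{2},1)^{T}.
$$
Prefixing a letter $a$ to $w$ applies to $\xi$ and to $\eta$ affine maps with dyadic coefficients in $[0,1/8]$. We expand the products and write the last coordinate as $\frac12\cdot1+\frac12$ to obtain
$$
Z(aw)=Q_{a}Z(w)+c_{a}.
$$
Here $Q_{a}$ and $c_{a}$ are nonnegative and dyadic. The matrix $Q_{a}$ is block diagonal, with a block of order $5$ whose row sums are at most $1/8$, and the block $1/2$. The first five entries of $c_{a}$ are at most $1/8$, and the last is $1/2$. It follows that
\begin{equation}
Z(a_{1}a_{2}\cdots)=\sum_{t\geq1}Q_{a_{1}}\cdots Q_{a_{t-1}}c_{a_{t}}.
\label{E-series}
\end{equation}

Consider the linear form $\ell(Z)=(Z_{6}-Z_{3}+2Z_{4}-Z_{5})/8$. Its value on term $t$ of \eqref{E-series} is at least $(2^{-t}-2\cdot8^{-t})/8\geq0$. Moreover, $\ell(Z(w))=(1-(\xi-\eta)^{2})/8$. By compactness, the maximum $\kappa=\max_{w}\ell(Z(w))$ exists, and $\kappa\geq1/8$ exactly when the instance has a solution.

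Next, we take vector letters $\bm{p},\bm{z}_{1},\ldots,\bm{z}_{6}$ and matrix letters $\bm{R}_{a}$ for $a\in\Sigma$. Let $z(i)\in\mathbb{R}^{6}$ consist of the entries of $\bm{z}_{1},\ldots,\bm{z}_{6}$ in position $i$. Define combinations $\bm{y}$, $\bm{u}_{al}$ and $\bm{v}_{al}$, where $l=1,\ldots,6$, by
$$
y_{i}=\ell(z(i)),
\qquad
(\bm{u}_{al})_{i}=\tfrac12(z(i)-p_{i}c_{a})_{l},
\qquad
(\bm{v}_{al})_{i}=\tfrac12(Q_{a}z(i))_{l}.
$$
Denote the span seminorm of $\bm{p}$ by $\omega=\|\bm{p}\|+\|\bar{\bm{p}}\|\geq0$, and put
\begin{align*}
\varepsilon_{a}&=2\|\bm{R}_{a}\|+\omega+(\bm{R}_{a}\bm{p})^{-}\bm{1}+(\bm{R}_{a}\bar{\bm{p}})^{-}\bm{1},
\\
\delta_{al}&=\bm{v}_{al}^{-}\bm{R}_{a}\bm{u}_{al}+\bar{\bm{v}}_{al}^{-}\bm{R}_{a}\bar{\bm{u}}_{al}-2\|\bm{R}_{a}\|.
\end{align*}
Let $E$ be the sum of all $\varepsilon_{a}$ and $\delta_{al}$. We claim that the inequality
\begin{equation}
\|\bm{y}\|+\|\bar{\bm{y}}\|+6E\geq\sigma\cdot\omega
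\label{I-main}
\end{equation}
is valid if and only if $\sigma\leq\kappa$. For $\sigma=1/8$, it has the form required in Lemma~\ref{L-comb}, so the claim implies the theorem.

We prove \eqref{I-main} for $\sigma=\kappa$. Adding a constant to all entries of $\bm{R}_{a}$ changes neither $\varepsilon_{a}$ nor $\delta_{al}$, and so we assume that $\|\bm{R}_{a}\|=0$. Evaluating both brackets in $\delta_{al}$ at a largest entry of $\bm{R}_{a}$ shows that $\delta_{al}\geq0$.

Fix $a$ and two indices $i,i'$, and write $\bm{R}_{a}=(r_{ij})$. Let $j$ and $j'$ attain the maxima in $(\bm{R}_{a}\bm{p})_{i}$ and $(\bm{R}_{a}\bar{\bm{p}})_{i'}$. By the definition of $\varepsilon_{a}$,
$$
(r_{ij}+r_{i'j'})+(p_{j}-p_{j'}-\omega)\geq-\varepsilon_{a}.
$$
Both terms in parentheses are nonpositive. Hence $\varepsilon_{a}\geq0$, and both lie in $[-\varepsilon_{a},0]$. For $\bm{u}=\bm{u}_{al}$ and $\bm{v}=\bm{v}_{al}$, we then have
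$$
(u_{j}-v_{i})-(u_{j'}-v_{i'})
\leq
(\bm{v}^{-}\bm{R}_{a}\bm{u}-r_{ij})+(\bar{\bm{v}}^{-}\bm{R}_{a}\bar{\bm{u}}-r_{i'j'})
\leq
\delta_{al}+\varepsilon_{a}
\leq
E.
$$
The same bound holds with $(i,j)$ and $(i',j')$ interchanged. After substituting the definitions of $\bm{u}$ and $\bm{v}$, and using $|p_{j}-p_{j'}-\omega|\leq E$, we obtain
\begin{equation}
\bigl|z(j)-z(j')-Q_{a}(z(i)-z(i'))-\omega c_{a}\bigr|\leq3E.
\label{I-step}
\end{equation}

Let $\rho$ be the supremum, over all $w$, of the distance from $\omega Z(w)$ to the finite set of differences $z(i)-z(i')$. It is finite. Since $|Q_{a}Z|\leq|Z|/2$, inequality \eqref{I-step} gives $\rho\leq\rho/2+3E$, that is, $\rho\leq6E$. We take $w$ that attains $\kappa$, and note that $|\ell(Z)|\leq|Z|$. This yields indices with $y_{i}-y_{i'}\geq\kappa\omega-6E$, which proves \eqref{I-main} for all $\sigma\leq\kappa$.

It remains to refute \eqref{I-main} for $\sigma>\kappa$. Fix $m\geq1$, and use as indices all sequences $i=((a_{1},s_{1}),\ldots,(a_{m},s_{m}))$ with $a_{t}\in\Sigma$ and $s_{t}\in\{0,1\}$. Set
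$$
p_{i}=s_{1},
\qquad
z(i)=\sum_{t=1}^{m}s_{t}Q_{a_{1}}\cdots Q_{a_{t-1}}c_{a_{t}}.
$$
Let the entry $(i,j)$ of $\bm{R}_{a}$ be $0$ if $j$ is obtained from $i$ by prefixing $(a,0)$ or $(a,1)$ and deleting the last pair. Let all other entries be $-H$, where $H$ is large.

Then $\omega=1$ and $\varepsilon_{a}=0$. For every entry $(i,j)$ of $\bm{R}_{a}$ that equals $0$, we have
$$
|z(j)-p_{j}c_{a}-Q_{a}z(i)|
=
s_{m}|Q_{a}Q_{a_{1}}\cdots Q_{a_{m-1}}c_{a_{m}}|
\leq2^{-m},
$$
and thus $\delta_{al}\leq2^{-m}$. Since $\ell$ is nonnegative on all terms of \eqref{E-series}, we also have $0\leq y_{i}\leq\kappa$. The left side of \eqref{I-main} is therefore at most $\kappa+6E$, where $E\to0$ as $m\to\infty$. For large $m$, this is less than $\sigma$, which proves the claim.

The last assertion of the theorem follows as in Corollary~\ref{C-norules}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AEI}
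L.~Aceto, Z.~\'Esik, and A.~Ing\'olfsd\'ottir. The max-plus algebra of the natural numbers has no finite equational basis. \emph{Theoret. Comput. Sci.}, 293:169--188, 2003.

\bibitem{AM}
H.~Andr\'eka and S.~Mikul\'as. Lambek calculus and its relational semantics: Completeness and incompleteness. \emph{J. Logic Lang. Inform.}, 3:1--37, 1994.

\bibitem{BC}
V.~D. Blondel and V.~Canterini. Undecidable problems for probabilistic automata of fixed dimension. \emph{Theory Comput. Syst.}, 36:231--245, 2003.

\bibitem{Bu}
P.~Butkovi\v{c}. \emph{Max-linear Systems: Theory and Algorithms}. Springer, 2010.

\bibitem{CG}
R.~A. Cuninghame-Green. \emph{Minimax Algebra}. Springer, 1979.

\bibitem{Du}
S.~Dube. Undecidable problems in fractal geometry. \emph{Complex Systems}, 7:423--444, 1993.

\bibitem{Fi}
O.~Finkel. The exact complexity of the infinite Post correspondence problem. \emph{Inform. Process. Lett.}, 115:609--611, 2015.

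\bibitem{GKS}
S.~Gaubert, R.~D. Katz, and S.~Sergeev. Tropical linear-fractional programming and parametric mean payoff games. \emph{J. Symbolic Comput.}, 47:1447--1478, 2012.

\bibitem{HN}
H.~Hatami and S.~Norine. Undecidability of linear inequalities in graph homomorphism densities. \emph{J. Amer. Math. Soc.}, 24:547--565, 2011.

\bibitem{JY}
J.~Jiao and M.~Yue. The finite basis problem and subvariety intervals for max-plus matrix semirings. arXiv:2610.20257, 2026.

\bibitem{Kr}
N.~Krivulin. Algebraic solutions of tropical optimization problems. \emph{Lobachevskii J. Math.}, 36(4):363--374, 2015. arXiv:1406.1777.

\bibitem{Kr2}
N.~Krivulin. Complete solution of tropical vector inequalities using matrix sparsification. \emph{Appl. Math.}, 65(6):755--775, 2020.

\bibitem{Krob}
D.~Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. \emph{Internat. J. Algebra Comput.}, 4:405--425, 1994.

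\bibitem{La}
F.~W. Lawvere. Metric spaces, generalized logic, and closed categories. \emph{Rend. Sem. Mat. Fis. Milano}, 43:135--166, 1973.

\bibitem{Ma}
Yu.~V. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{MS}
G.~Metcalfe and S.~Santschi. Equational theories of idempotent semifields. arXiv:2402.09876, 2024.

\bibitem{PSW}
J.~Parsons, S.~Sergeev, and H.~Wang. Tropical pseudolinear and pseudoquadratic optimization as parametric mean-payoff games. arXiv:2009.12930, 2020.

\bibitem{Ro}
A.~Robinson. \emph{Complete Theories}. North-Holland, 1956.

\bibitem{Ru}
K.~Ruohonen. Reversible machines and Post's correspondence problem for biprefix morphisms. \emph{Elektron. Informationsverarb. Kybernet.}, 21:579--595, 1985.

\bibitem{TG}
A.~Tarski and S.~Givant. \emph{A Formalization of Set Theory without Variables}. AMS, 1987.

\bibitem{THG}
A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161:307--345, 2017.

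\bibitem{Vi}
A.~Vidal. Undecidability and non-axiomatizability of modal many-valued logics. \emph{J. Symb. Log.}, 87:1576--1605, 2022.

\end{thebibliography}

\end{document}
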